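\documentclass[a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{booktabs}
\usepackage{natbib}
\usepackage{geometry}
\usepackage{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\M}{\mathcal M}
\DeclareMathOperator{\Span}{Span}
\DeclareMathOperator{\LB}{LB}
\DeclareMathOperator{\UB}{UB}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\logit}{logit}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Partial counterfactual identification and feature information:
exact trade-offs and optimal inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Features describing an individual can narrow the bounds on the probability of
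counterfactuals. \citet{verhelst2022} related this narrowing to the conditional
entropy of the potential outcomes in two limiting cases, and \citet{deja2026}
bounded it by the square root of an information term, with a constant that grows
with the number of treatments. This paper gives optimal versions of these
relations. First, for a binary treatment and outcome, we determine exactly which
bounds are compatible with each value of the conditional entropy. Then, we derive
optimal inequalities for any number of treatments and any counterfactual event.
In particular, features that carry a total information $J$ about the separate
potential outcomes reduce a span $\sigma$ by at most $2\sqrt{\sigma J}$, whatever
the number of treatments. Lastly, for finite outcomes, we compute the exact rate
of convergence to the Fréchet bounds for each event and each set of marginals.
Outside a finite union of hyperplanes, this rate is linear in $J$.
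\end{abstract}

\section{Introduction}
\label{sec:introduction}

A counterfactual statement compares the outcomes of one individual under
different actions, as in ``this customer stays if we call her, and leaves if we
do not''. Only one action is ever taken, so even a randomized experiment does not
reveal how often such a statement is true. It only confines this probability to
an interval, given by the Fréchet bounds \citep{tian2000}.

The interval can be shortened by computing the bounds conditionally on a set of
features $X$ and averaging the result. \citet{verhelst2022} call these averages
the \emph{uplift bounds}, and use them to count the customers who can be
persuaded by a churn prevention campaign. Collecting features is costly, and it
is natural to ask how much narrowing a given amount of information can buy.

Theorem~1 in \citep{verhelst2022} answers at the two extremes, for binary
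potential outcomes $Y_0$ and $Y_1$. The uplift bounds shrink to a point when the
conditional entropy $H(Y_0,Y_1\mid X)$ vanishes, and they return to the Fréchet
bounds when it reaches $H(Y_0,Y_1)$. The theorem gives no rate and does not
cover intermediate values. \citet{deja2026} has since obtained a rate at the
second extreme. For $K$ equally allocated treatments it bounds the narrowing by
$\sqrt{2KJ}$, where $J=\sum_tI(Y_t;X)$ adds up the mutual information between the
features and each potential outcome.

We improve on both results, with the following contributions:
\begin{itemize}
\item The exact set of values that the lower bound, the upper bound and the
conditional entropy can jointly take, for every binary counterfactual
distribution (Theorem~\ref{thm:region}).
\item The optimal constant in the linear inequality between the span and the
conditional entropy, for every number of treatments (Theorem~\ref{thm:entropy}).
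\item The least information that can move a bound from one given value to
another, for every number of treatments and arbitrary outcomes
(Theorem~\ref{thm:endpoint}).
\item An inequality for the span $\sigma$ that replaces $\sqrt{2KJ}$ with
$2\sqrt{\sigma J}$ and is optimal uniformly in $K$ (Theorem~\ref{thm:span}). The
factor $\sqrt K$ is also removed in the presence of observational data
(Theorem~\ref{thm:obs}).
\item The exact order and leading constant of the narrowing as $J\to0$, for each
event and each set of marginals on finite outcomes (Theorem~\ref{thm:rate}).
\end{itemize}

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:notation}
fixes the notation. The binary case is solved in Section~\ref{sec:binary} and the
general case is treated in Section~\ref{sec:general}. Section~\ref{sec:rate} is
devoted to rates of convergence. We illustrate the results on a churn campaign in
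Section~\ref{sec:data}, and discuss their limitations in
Section~\ref{sec:conclusion}.

\section{Related work}
\label{sec:related}

Sharp bounds on the probabilities of causation are due to \citet{tian2000}, and
\citet{shu2026} prove the sharpness of closed-form bounds for discrete treatments
and outcomes. Covariates are used to tighten the bounds in
\citep{kuroki2011,mueller2021}. \citet{kallus2022} shows that the averaged
bounds are sharp in the binary case, and that they collapse if and only if, for
almost every $x$, one of the two potential outcomes is constant given $X=x$.
For general outcomes and several treatments, the bounds are the values of
conditional or multi-marginal transport problems \citep{ji2023,gao2024}.

The closest work is Theorem~1 in \citep{deja2026}, which concerns finite features
$X$ compressed into strata $W$. Suppose that the lower and upper bounds are
Lipschitz in the total variation of arm $s$ of the experiment, with coefficients
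$a_s$ and $b_s$. Then the compression increases the span by at most
\begin{equation}
\label{eq:deja}
\Big(\sum_s\frac{(a_s+b_s)^2}{\pi_s}\Big)^{1/2}
\Big(\frac12\sum_s\pi_sI_s\Big)^{1/2},
\end{equation}
where $\pi_s$ is the probability of arm $s$, and $I_s$ is the mutual information,
given $W$, between $X$ and the observation made in that arm. One arm may be
observational. With $K$ equally likely arms and the generic coefficients
$a_s=b_s=1$, this is $\sqrt{2K\sum_sI_s}$. The proof applies Pinsker's inequality
to each arm, and an example shows that the exponent $1/2$ cannot be improved in
the worst case. We take from \citep{deja2026} the formulation in terms of two
nested feature sets, and use \eqref{eq:deja} as our baseline.

Several of our tools come from information theory. The relation between entropy
and classification error is studied in \citep{hellman1970,feder1994,hu2013}, and
reverse water-filling is classical in rate-distortion theory \citep{berger1971}.
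The control of couplings by divergences goes back to \citet{marton1996}. We use
the reduction to Bernoulli variables of \citet{gerchinovitz2020}, and an integral
representation of the divergence of the kind found in \citep{sason2016}. In
decision theory, \citet{delara2020} show that a small amount of information is
most valuable when several actions are tied, and the exponential-moment condition
of Section~\ref{sec:rate} has the form of the optimality condition in
\citep{caplin2019}.

Our approach differs from that of \citet{deja2026} in that we couple all the
treatment arms at once instead of adding their separate contributions. This
removes the factor $\sqrt K$ and leads to inequalities that are attained.

\section{Notation}
\label{sec:notation}

Table~\ref{tab:notation} lists the main symbols. The treatment $T$ takes $K\ge2$
values $t=0,\dots,K-1$, the potential outcomes are $Z=(Y_0,\dots,Y_{K-1})$, and
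$X$ is a set of pre-treatment features. All variables take values in standard
Borel spaces. The quantity of interest is $\E[f(Z)]$, for a measurable function
$f$ with values in $[0,1]$, such as the indicator of a counterfactual event.

\begin{table}
\centering
\caption{Main symbols. Logarithms are natural, and $0\log0=0$.}
\label{tab:notation}
\begin{tabular}{ll}
\toprule
$Z=(Y_0,\dots,Y_{K-1})$ & Potential outcomes\\
$X$, $W$ & Features, and a function of the features\\
$\LB(X)$, $\UB(X)$, $\Span(X)$ & Bounds on $\E[f(Z)]$, and their difference\\
$H$, $I$, $\KL$ & Entropy, mutual information, Kullback--Leibler divergence\\
$h(p)$ & $-p\log p-(1-p)\log(1-p)$\\
$d(p\,\|\,q)$ & $p\log\frac pq+(1-p)\log\frac{1-p}{1-q}$\\
$r_+$ & $\max\{r,0\}$\\
\bottomrule
\end{tabular}
\end{table}

We assume unconfoundedness ($Y_t\perp T\mid X$) and that every treatment has a
positive probability given $X$. The data then identify the distribution of each
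pair $(X,Y_t)$.

\begin{definition}[Bounds given a set of features]
Let $\M(X)$ be the set of distributions of $(X,Z')$ such that $(X,Y'_t)$ is
distributed as $(X,Y_t)$ for every $t$. We define
\[
\LB(X)=\inf_{\M(X)}\E[f(Z')],\qquad \UB(X)=\sup_{\M(X)}\E[f(Z')],
\]
and $\Span(X)=\UB(X)-\LB(X)$. The bounds given a constant feature are called the
\emph{Fréchet bounds}, and their span is written $\Span_{\mathrm{Fr}}$.
\end{definition}

When $K=2$ and the outcomes are binary, we follow \citet{verhelst2022} in writing
$\alpha,\beta,\gamma,\delta$ for the probabilities that $(Y_0,Y_1)$ equals
$(0,0),(1,0),(0,1),(1,1)$, and $S_t=P(Y_t=1)$. Thus $S_0=\beta+\delta$ and
$S_1=\gamma+\delta$. An argument $x$ denotes conditioning on $X=x$. The bounds on
$\beta$ are then the uplift bounds \citep[Theorem~2]{kallus2022}
\begin{equation}
\label{eq:uplift}
\LB(X)=\E[(S_0(X)-S_1(X))_+],\qquad \UB(X)=\E[\min\{S_0(X),1-S_1(X)\}].
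\end{equation}

We use the following standard facts \citep{cover2006}. The entropy is concave,
the divergence is jointly convex, and $\KL(P\,\|\,Q)\ge d(P(A)\,\|\,Q(A))$ for
every event $A$. Moreover, for distributions $\nu,\mu$ and a function $g$ on a
finite set, the log-sum inequality gives the Donsker--Varadhan inequality
\begin{equation}
\label{eq:dv}
\E_\nu[g]\le\KL(\nu\,\|\,\mu)+\log\E_\mu[e^g].
\end{equation}

\section{Bounds on the probability of binary counterfactuals}
\label{sec:binary}

In this section, the treatment and the outcome are binary. We start by measuring
the distance from each bound to the true value. Since
$S_0(x)-S_1(x)=\beta(x)-\gamma(x)$ and $1-S_1(x)=\alpha(x)+\beta(x)$, the bounds
\eqref{eq:uplift} form the interval $[\beta-b,\beta+a]$, where
\begin{equation}
\label{eq:ab}
a=\E[\min\{\alpha(X),\delta(X)\}],\qquad b=\E[\min\{\beta(X),\gamma(X)\}].
\end{equation}
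Because $S_0$ and $S_1$ are identified, the three other intervals are
$[\gamma-b,\gamma+a]$, $[\alpha-a,\alpha+b]$ and $[\delta-a,\delta+b]$. The pair
$(a,b)$ therefore determines all eight bounds, and $\Span(X)=a+b$. The Fréchet
bounds correspond to $a=\min\{\alpha,\delta\}$ and $b=\min\{\beta,\gamma\}$.

Equation~\eqref{eq:ab} shows that the span is the Bayes error for predicting
$Y_0$ when one knows $X$ and whether $Y_0=Y_1$. This suggests applying the
inequalities of Fano and of \citet{hellman1970} within the two classes $Y_0=Y_1$
and $Y_0\ne Y_1$. Let $m=\alpha+\delta$, and let
\begin{equation}
\label{eq:F}
F(a,b)=h(m)+m\,h\Big(\frac am\Big)+(1-m)\,h\Big(\frac b{1-m}\Big)
\end{equation}
be the entropy of the vector $(a,m-a,b,1-m-b)$, where a term of weight zero is
omitted. The next theorem shows that there is no other constraint.

\begin{theorem}
\label{thm:region}
Fix $(\alpha,\beta,\gamma,\delta)$. There exist features $X$ with given values
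of $a$, $b$ and $H(Y_0,Y_1\mid X)$ if and only if
$0\le a\le\min\{\alpha,\delta\}$, $0\le b\le\min\{\beta,\gamma\}$, and
\begin{equation}
\label{eq:region}
2(a+b)\log2\le H(Y_0,Y_1\mid X)\le F(a,b).
\end{equation}
\end{theorem}

\begin{proof}
We first prove necessity. The ranges of $a$ and $b$ follow from \eqref{eq:ab}.
Let $a(x)$ and $b(x)$ be the two minima in \eqref{eq:ab}, and let
$m(x)=\alpha(x)+\delta(x)$. The distribution of $Z$ given $X=x$ is a permutation
of
\[
\big(a(x),\ m(x)-a(x),\ b(x),\ 1-m(x)-b(x)\big).
\]
This vector has mean $(a,m-a,b,1-m-b)$, so the concavity of the entropy gives the
upper inequality. The same conditional distribution is a mixture of the uniform
distribution on $\{(0,0),(1,1)\}$ with weight $2a(x)$, the uniform distribution
on $\{(1,0),(0,1)\}$ with weight $2b(x)$, and point masses. By concavity, its
entropy is at least $2(a(x)+b(x))\log2$. Averaging gives the lower inequality.

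For sufficiency, fix $a$ and $b$ in their ranges. Let $X'$ take six values. Two
of them have probabilities $2a$ and $2b$, and make $Z$ follow the two uniform
distributions above. The other four have probabilities $\alpha-a$, $\beta-b$,
$\gamma-b$, $\delta-a$, and make $Z$ equal to $(0,0),(1,0),(0,1),(1,1)$. This
gives the prescribed distribution of $Z$, the pair $(a,b)$, and
$H(Z\mid X')=2(a+b)\log2$.

Next, note that $a\le\alpha\le m-a$ and $b\le\beta\le1-m-b$. We can thus choose
independent variables $A\in\{a,m-a\}$ and $B\in\{b,1-m-b\}$ with means $\alpha$
and $\beta$. Let $X''=(A,B)$, and set
\[
(\alpha(X''),\beta(X''),\gamma(X''),\delta(X''))=(A,\ B,\ 1-m-B,\ m-A).
\]
This gives the prescribed distribution of $Z$, the pair $(a,b)$, and
$H(Z\mid X'')=F(a,b)$.

Finally, select one of the two models by tossing a biased coin, and let $X$
record the coin and the corresponding feature. The distribution of $Z$ and the
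pair $(a,b)$ do not depend on the bias, while the conditional entropy runs over
the whole interval \eqref{eq:region}.
\end{proof}

The range of the span follows by maximizing $F$ for a fixed value of $a+b$. For
$\theta\in[0,1/2]$, let
\[
a_\theta=\min\{\theta m,\alpha,\delta\},\qquad
b_\theta=\min\{\theta(1-m),\beta,\gamma\}.
\]
Their sum is continuous and nondecreasing, and goes from $0$ to
$\Span_{\mathrm{Fr}}$.

\begin{corollary}
\label{cor:span}
Let $0\le\sigma\le\Span_{\mathrm{Fr}}$, and choose $\theta$ such that
$a_\theta+b_\theta=\sigma$. The values of $H(Y_0,Y_1\mid X)$ compatible with
$\Span(X)=\sigma$ are exactly those of $[2\sigma\log2,\ F(a_\theta,b_\theta)]$.
\end{corollary}

\begin{proof}
The case $\sigma=0$ is immediate, so let $\theta>0$. The concave function
$a\mapsto m\,h(a/m)-h'(\theta)a$ is maximal on $[0,m]$ at $\theta m$. Hence it is
maximal on $[0,\min\{\alpha,\delta\}]$ at $a_\theta$. The same holds for $b$.
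Therefore $(a_\theta,b_\theta)$ maximizes $F(a,b)-h'(\theta)(a+b)$, and in
particular it maximizes $F$ subject to $a+b=\sigma$. We conclude with
Theorem~\ref{thm:region}.
\end{proof}

Theorem~\ref{thm:region} contains Theorem~1 of \citep{verhelst2022}. If the
conditional entropy tends to zero, so does $a+b$. If it tends to $H(Y_0,Y_1)$,
then $(a,b)$ tends to its Fréchet value, which is the only point where the
continuous function $F$ reaches its maximum $H(Y_0,Y_1)$. We also obtain two
exact thresholds:
\begin{itemize}
\item Point identification is possible if and only if
$H(Y_0,Y_1\mid X)\le h(\alpha+\delta)$.
\item The features can leave the Fréchet bounds unchanged if and only if
$H(Y_0,Y_1\mid X)\ge2\Span_{\mathrm{Fr}}\log2$.
\end{itemize}
Both can hold at once. If $Z$ is uniform, the feature $Y_0$ and the indicator of
$Y_0=Y_1$ both leave a conditional entropy of $\log2$. The first gives a span of
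$0$, and the second a span of $1/2$.

\section{Bounds for general treatments and outcomes}
\label{sec:general}

We now let $K$ and $f$ be arbitrary. The bounds have no closed form in general,
but both halves of the theorem of \citet{verhelst2022} still admit optimal
quantitative versions.

\subsection{Highly informative features}

When the conditional entropy is small, $Z$ is concentrated on one value given
$X$, and so is every $Z'$ with the same conditional marginals. This leads to the
following result.

\begin{theorem}
\label{thm:entropy}
If the outcomes are countable, then
\[
\Span(X)\le\frac{H(Z\mid X)}{h(1/K)}.
\]
For every $K\ge2$ and every value of the span in $[0,1]$, equality holds in an
example with binary outcomes.
\end{theorem}

\begin{proof}
Condition on $X=x$. Let $z$ be a most likely value of $Z$, let $1-\varepsilon$ be
its probability, and let $H_x$ be the entropy of $Z$. Under any distribution in
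$\M(X)$ we have $P(Y'_t\ne z_t\mid x)\le\varepsilon$ for all $t$, and hence
$P(Z'\ne z\mid x)\le\min\{1,K\varepsilon\}$. Two such conditional distributions
thus share a mass of at least $1-\min\{1,K\varepsilon\}$, so their expectations
of $f$ differ by at most $\min\{1,K\varepsilon\}$.

It remains to show that $H_x\ge\min\{1,K\varepsilon\}\,h(1/K)$. If
$\varepsilon\le1/K$, then $H_x\ge h(\varepsilon)\ge K\varepsilon\,h(1/K)$ by
concavity. If $1/K\le\varepsilon\le1/2$, then $H_x\ge h(\varepsilon)\ge h(1/K)$.
If $\varepsilon\ge1/2$, then $H_x\ge-\log(1-\varepsilon)\ge\log2\ge h(1/K)$.

For equality, let $X$ be binary with $P(X=1)=\sigma$. If $X=0$, all the potential
outcomes are zero. If $X=1$, they all equal a single Bernoulli variable of
parameter $1/K$. Then $H(Z\mid X)=\sigma h(1/K)$. Let $f$ indicate that exactly
one outcome equals one. Its true expectation is $0$. Given $X=1$, the uniform
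distribution on the $K$ unit vectors has the same marginals, so
$\UB(X)=\Span(X)=\sigma$.
\end{proof}

\subsection{Weakly informative features}
\label{sec:weak}

Let $W$ be a measurable function of $X$. Every element of $\M(X)$ induces an
element of $\M(W)$, so the bounds given $X$ lie inside the bounds given $W$. We
compare them in terms of
\begin{equation}
\label{eq:J}
J=\sum_tI(Y_t;X\mid W).
\end{equation}
Unlike $H(Z\mid X)$, this quantity is identified from the data. A constant $W$
gives the comparison with the Fréchet bounds. In that case $J\le K\,I(Z;X)$, and
for finite outcomes $I(Z;X)=H(Z)-H(Z\mid X)$.

Our inequalities involve the functions
\[
\psi_K(\rho)=K\,d\Big(\frac\rho K\,\Big\|\,\frac1K\Big)
=\rho\log\rho+(K-\rho)\log\frac{K-\rho}{K-1},
\qquad
\psi(\rho)=\rho\log\rho+1-\rho .
\]
The function $\psi$ is nonnegative on $[0,\infty)$, and $\psi_K\to\psi$ as
$K\to\infty$. Both functions decrease on $[0,1]$, and vanish at $1$ together with
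their first derivative. On $(0,1]$ we have
$\psi_K''(\rho)=K/(\rho(K-\rho))\ge K/(K-1)$ and $\psi''(\rho)\ge1$. Therefore
\begin{equation}
\label{eq:quad}
\psi_K(\rho)\ge\frac{K(1-\rho)^2}{2(K-1)},\qquad
\psi(\rho)\ge\frac{(1-\rho)^2}2\qquad(0\le\rho\le1).
\end{equation}

The two proofs below share a construction. We may assume $J<\infty$. Let $\mu_t$
be the distribution of $Y_t$ given $W$, and $\nu_t$ its distribution given $X$.
Then $\nu_t$ has a jointly measurable density $r_t(X,\cdot)$ with respect to
$\mu_t$. Given an element of $\M(W)$, draw $X$ from its true distribution, and
then draw $Z'$ from that element conditionally on $W$ alone. We call the
resulting distribution $Q$ of $(X,Z')$ its \emph{extension}. Writing
$r_t=r_t(X,Y'_t)$, we have
\begin{equation}
\label{eq:r}
\E_Q[r_t\mid W,Z']=1,\qquad \E_Q[\psi(r_t)]=I(Y_t;X\mid W).
\end{equation}
The first identity holds because $X\perp Z'\mid W$ under $Q$, and $\nu_t$
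averages to $\mu_t$ given $W$. The second is the definition of conditional mutual
information, combined with $\E_Q[r_t]=1$.

We first consider the upper bound. The statement for the lower bound follows by
replacing $f$ with $1-f$.

\begin{theorem}
\label{thm:endpoint}
Let $u=\UB(W)>0$ and $u'=\UB(X)$. Then
\begin{equation}
\label{eq:endpoint}
J\ge u\,\psi_K(u'/u),
\end{equation}
and in particular $u-u'\le\sqrt{2(1-1/K)\,uJ}$. For every $K\ge2$, $u\in(0,1]$
and $u'\in[0,u]$, equality holds in \eqref{eq:endpoint} in a finite example where
$f$ is an indicator, $W$ is constant and $J=K\,I(Z;X)$.
\end{theorem}

\begin{proof}
There is nothing to prove in \eqref{eq:endpoint} if $u'=u$. Otherwise, take an
element of $\M(W)$ with $v=\E[f(Z')]>u'$, and let $Q$ be its extension.

Consider the measure with density $\min_tr_t$ with respect to $Q$. Given $X=x$,
it has some mass $p(x)\le1$, and its $t$-th marginal is at most
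$r_t(x,\cdot)\mu_t=\nu_t$. The $K$ remainders all have mass $1-p(x)$. Adding
$1-p(x)$ times the product of the normalized remainders, we obtain an element of
$\M(X)$. Since $f\ge0$,
\begin{equation}
\label{eq:glue}
u'\ge\E_Q\big[f(Z')\min_tr_t\big].
\end{equation}

Let $\tilde Q$ have density $f(Z')/v$ with respect to $Q$, and let $\tilde Q_t$
have density $r_t$ with respect to $\tilde Q$. By \eqref{eq:r}, these are
probability distributions. Since $f\le1$ and $\psi\ge0$,
\[
\KL(\tilde Q_t\,\|\,\tilde Q)=\E_{\tilde Q}[\psi(r_t)]\le\frac1v\,I(Y_t;X\mid W).
\]
Let $A_t$ be the event that $t$ is the first index at which $r_t$ is minimal.
These events form a partition. Hence $\sum_t\tilde Q(A_t)=1$, and by
\eqref{eq:glue}
\[
\rho:=\sum_t\tilde Q_t(A_t)=\E_{\tilde Q}\big[\min_tr_t\big]\le\frac{u'}v<1 .
\]
By the joint convexity of $d$ and the monotonicity of $\psi_K$,
\[
\frac Jv\ge\sum_td\big(\tilde Q_t(A_t)\,\|\,\tilde Q(A_t)\big)
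\ge K\,d\Big(\frac\rho K\,\Big\|\,\frac1K\Big)\ge\psi_K(u'/v).
\]
Letting $v\to u$ proves \eqref{eq:endpoint}, and \eqref{eq:quad} gives the
square-root form.

For equality, let $X$ be uniform on $\{1,\dots,K\}$. Let all the potential
outcomes equal a variable $V\in\{0,\dots,K\}$ with
\[
P(V=0\mid x)=1-u,\qquad P(V=x\mid x)=\frac{u'}K,\qquad
P(V=j\mid x)=\frac{u-u'/K}{K-1}\quad(j\ne0,x).
\]
Let $f$ indicate that the $K$ outcomes form a permutation of $1,\dots,K$.
Marginally, each nonzero value has probability $u/K$. The Fréchet upper bound is
at most $P(V\ne0)=u$. It is attained by drawing a uniform permutation with
probability $u$, and the zero vector otherwise.

Given $X=x$, a permutation must contain the value $x$, which by the union bound
has probability at most $u'$. Conversely, every nonzero value has conditional
probability at least $u'/K$. We can thus give mass $u'$ to a uniform permutation
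and complete the marginals as above. Hence $\UB(X)=u'$. Finally, with
$\rho=u'/u$,
\[
I(Z;X)=I(V;X)=\frac uK\Big(\rho\log\rho+(K-\rho)\log\frac{K-\rho}{K-1}\Big),
\]
so that $J=K\,I(Z;X)=u\,\psi_K(\rho)$.
\end{proof}

Theorem~\ref{thm:endpoint} treats the two bounds separately, and does not exploit
the fact that they may already be close to each other. To do so, we complete two
extensions with the \emph{same} auxiliary outcomes, whose contribution then
cancels.

\begin{theorem}
\label{thm:span}
Let $\sigma=\Span(W)>0$ and $\sigma'=\Span(X)$. Then
\begin{equation}
\label{eq:span}
J\ge\frac\sigma2\,\psi(\sigma'/\sigma),
\end{equation}
and in particular $\sigma-\sigma'\le2\sqrt{\sigma J}$. For every $K\ge3$,
$\sigma\in(0,1]$ and $\sigma'\in[0,\sigma]$, there is an example with
$J=\frac\sigma2\psi_{K-1}(\sigma'/\sigma)$. Hence the right-hand side of
\eqref{eq:span} is the largest function of $(\sigma,\sigma')$ that is valid for
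all $K$.
\end{theorem}

\begin{proof}
Fix $\theta\in(0,1)$. Given $X$, let $N=(N_0,\dots,N_{K-1})$ have independent
coordinates, where the distribution of $N_t$ is proportional to
$(r_t(X,\cdot)-\theta)_+\,\mu_t$. This measure has mass at least $1-\theta>0$.

Take any element of $\M(W)$ and draw $(X,Z')$ from its extension $Q$, with
$N\perp Z'\mid X$. Toss an independent coin that shows heads with probability
$\theta$. On tails, set $Z''=N$. On heads, set $Y''_t=Y'_t$ with probability
$\min\{1,r_t/\theta\}$ and $Y''_t=N_t$ otherwise, for each $t$. Given $X$, the
values copied from $Y'_t$ contribute $\min\{\theta,r_t(X,\cdot)\}\,\mu_t$ to the
distribution of $Y''_t$. The remaining mass is distributed as $N_t$, so it
contributes $(r_t(X,\cdot)-\theta)_+\,\mu_t$. The sum is $\nu_t$, and the
distribution of $(X,Z'')$ belongs to $\M(X)$.

The probability that the coin shows heads and some coordinate is replaced is at
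most
\[
e(\theta)=\sum_t\E_Q[(\theta-r_t)_+].
\]
Therefore
\[
\big|\E[f(Z'')]-\theta\,\E[f(Z')]-(1-\theta)\,\E[f(N)]\big|\le e(\theta).
\]
Neither $e(\theta)$ nor $\E[f(N)]$ depends on the chosen element of $\M(W)$. We
apply this inequality to elements approaching $\UB(W)$ and $\LB(W)$, and subtract
the results. This gives $\sigma'\ge\theta\sigma-2e(\theta)$, and hence
\begin{equation}
\label{eq:hockey}
\sigma\,(\theta-\sigma'/\sigma)_+\le2\sum_t\E_Q[(\theta-r_t)_+].
\end{equation}
A direct integration shows that
\begin{equation}
\label{eq:integral}
\int_0^1(\theta-r)_+\frac{\dd\theta}\theta=
\begin{cases}\psi(r)&\text{if }0\le r\le1,\\0&\text{if }r>1.\end{cases}
\end{equation}
Integrating \eqref{eq:hockey} against $\mathrm d\theta/\theta$ and using
\eqref{eq:r}, we obtain $\sigma\psi(\sigma'/\sigma)\le2J$. The square-root form
follows from \eqref{eq:quad}.

For the example, take the one of Theorem~\ref{thm:endpoint} with $K-1$
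treatments, $u=\sigma/2$ and $u'=\sigma'/2$, and call $A$ its permutation event.
Add a last potential outcome $C$, which is a fair coin independent of the other
variables. Let $f$ indicate that exactly one of $A$ and $\{C=1\}$ occurs. Under
every admissible distribution,
\[
\E[f]=\tfrac12+P(A,\,C=0)-P(A,\,C=1).
\]
Given any value of $X$, the largest possible probability of $A$ is $u'\le1/2$,
and the coin can be coupled so that $A\subset\{C=0\}$ or so that
$A\subset\{C=1\}$. The bounds given $X$ are thus $1/2\pm u'$. In the same way,
the Fréchet bounds are $1/2\pm u$. The coin contributes nothing to $J$, so
$J=\frac\sigma2\psi_{K-1}(\sigma'/\sigma)$.
\end{proof}

Even the simplified bound $2\sqrt{\sigma J}$ divides the baseline $\sqrt{2KJ}$ by
$\sqrt{K/(2\sigma)}\ge1$. This factor is large when there are many treatments, or
when the outcome is rare.

\subsection{Experimental and observational data}

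The setting of \citet{deja2026} includes an arm where individuals choose their
own treatment $T^\circ$, which reveals $O=(T^\circ,Y_{T^\circ})$. As in that
work, we suppose here that all variables are finite. We allow $f$ to depend on
$(T^\circ,Z)$, and write $\LB^\circ$ and $\UB^\circ$ for the bounds obtained when
the distribution of $(X,O)$ is prescribed along with those of the pairs
$(X,Y_t)$. A variant of the previous argument again gives a constant that does
not depend on $K$.

\begin{theorem}
\label{thm:obs}
Both $\UB^\circ(W)-\UB^\circ(X)$ and $\LB^\circ(X)-\LB^\circ(W)$ are at most
$2\sqrt{J+2I(O;X\mid W)}$.
\end{theorem}

\begin{proof}
It is enough to treat $\Delta=\UB^\circ(W)-\UB^\circ(X)\in[0,1]$. Fix
$\theta\in(0,1)$ and a value $x$. In a model attaining $\UB^\circ(W)$, let $\pi$
be the distribution of $(T^\circ,Z)$ in the stratum of $x$. Its marginals are
$\mu_t$ and $\mu_O$, and the marginals required at $x$ are $\nu_t$ and $\nu_O$.
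Let $e_t$ and $e_O$ be the total masses of $(\theta\mu_t-\nu_t)_+$ and
$(\theta\mu_O-\nu_O)_+$.

Remove a mass $e_O$ from $\theta\pi$ so that its $O$-marginal becomes
$\min\{\theta\mu_O,\nu_O\}$. Then add the measure $(\nu_O-\theta\mu_O)_+$, of
mass $1-\theta+e_O$, leaving its coordinates $Y_t$ with $t\ne T^\circ$
unassigned. The $O$-marginal is now $\nu_O$.

For each $t$, the event $\{T^\circ\ne t,Y_t=y\}$ must have mass
$\nu_t(y)-\nu_O(t,y)\ge0$. The part retained from $\theta\pi$ gives it at most
$\theta\mu_t(y)-\theta\mu_O(t,y)$. The excess is therefore at most
\[
(\theta\mu_t(y)-\nu_t(y))_++(\nu_O(t,y)-\theta\mu_O(t,y))_+ .
\]
Erase the coordinate $Y_t$ on this excess, and assign all the missing values of
$Y_t$ so as to reach the required masses. This is possible because
$\{T^\circ\ne t\}$ already has the correct total mass, and it changes neither $O$
nor the other outcomes.

The resulting distribution has all the required marginals. Summing over $t$ and
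$y$, the mass of $\theta\pi$ that has been removed or altered is at most
$\sum_te_t+2e_O+1-\theta$. Averaging over $x$ and using $\UB^\circ(W)\le1$, we
get
\[
(\Delta-2(1-\theta))_+\le\E\Big[\sum_te_t+2e_O\Big].
\]
Integrate against $\mathrm d\theta/\theta$. The left-hand side gives at least
$\Delta^2/4$. By \eqref{eq:integral}, the right-hand side gives at most
$J+2I(O;X\mid W)$.
\end{proof}

We do not claim that this constant is optimal. It improves on \eqref{eq:deja} for
large $K$, but not for $K=2$.

\subsection{Feature information and uplift estimation}

Suppose that the outcomes are finite, and let $W$ be the vector of outcome
distributions predicted from $X$ by a fixed uplift model. Let $\mathcal E_t$ be
the excess log-loss of the model in arm $t$, that is, its expected log-loss minus
$H(Y_t\mid X)$. A prediction that is a function of $W$ has an expected log-loss
of at least $H(Y_t\mid W)$, so $I(Y_t;X\mid W)\le\mathcal E_t$. The bounds given
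$W$ are valid whether or not the model is correct, and Theorem~\ref{thm:span}
gives
\[
\Span(W)-\Span(X)\le2\Big(\Span(W)\sum_t\mathcal E_t\Big)^{1/2}.
\]

\section{Rate of convergence to the Fréchet bounds}
\label{sec:rate}

The inequalities of Section~\ref{sec:weak} are optimal over all problems. In a
given application, $f$ and the marginals are fixed, and the convergence can be
much faster. In this section, $W$ is constant, the outcomes are finite, and the
marginals $\mu_t$ have full support. We write $\mu$ for the product of the
$\mu_t$, and $\nu_x$ for the product of the conditional marginals given $X=x$.
With this notation, $J=\E[\KL(\nu_X\,\|\,\mu)]$.

Call a function of $(y_0,\dots,y_{K-1})$ \emph{additive} if it is a sum of
functions of one coordinate. By linear programming duality, the largest
expectation of $f$ over the couplings of given marginals is a minimum of finitely
many linear functions of these marginals. In terms of their product $\nu$, it can
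be written
\begin{equation}
\label{eq:B}
B(\nu)=\min_{1\le j\le n}\E_\nu[\ell_j],
\end{equation}
where $\ell_1,\dots,\ell_n$ are distinct additive functions. The coupling can be
chosen separately for each $x$, so $\UB(X)=\E[B(\nu_X)]$. The quantity $-\LB(X)$
has the same form. So does $\Span(X)$, because a sum of two minima is a minimum
of sums.

For any $B$ of the form \eqref{eq:B}, let $G(\eta)$ be the supremum of the
narrowing $B(\mu)-\E[B(\nu_X)]$, over all distributions of $(X,Z)$ with marginals
$\mu_t$ and with $J\le\eta$. We say that $\ell_j$ is \emph{binding} if
$\E_\mu[\ell_j]=B(\mu)$.

\begin{theorem}
\label{thm:rate}
If $\ell_1$ is the only binding function, let
\[
s^*=\sup\big\{s\ge0:\ \E_\mu[e^{s(\ell_1-\ell_j)}]\le1\text{ for all }j\big\}.
\]
Then $s^*\in(0,\infty]$, we have $G(\eta)\le\eta/s^*$ for all $\eta\ge0$, and
\[
G(\eta)=\eta/s^*+O(\eta^2)\qquad(\eta\to0).
\]
If several functions are binding, let $R>0$ be the radius of the smallest ball of
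$L^2(\mu)$ that contains them. Then
\[
G(\eta)=R\sqrt{2\eta}+O(\eta)\qquad(\eta\to0).
\]
\end{theorem}

\begin{proof}
Let $c$ be an additive function with $\E_\mu[c]=B(\mu)$. Additivity gives
$\E[\E_{\nu_X}[c]]=B(\mu)$. Hence, by \eqref{eq:dv}, for every $s>0$,
\begin{equation}
\label{eq:master}
B(\mu)-\E[B(\nu_X)]=\E\big[\max_j\E_{\nu_X}[c-\ell_j]\big]
\le\frac1s\Big(J+\max_j\log\E_\mu[e^{s(c-\ell_j)}]\Big).
\end{equation}
For the lower bounds on $G$, it is enough to specify conditional marginals that
average to the $\mu_t$, since the outcomes can then be drawn independently given
$X$.

\emph{One binding function.} For $j\ne1$, the function
$s\mapsto\log\E_\mu[e^{s(\ell_1-\ell_j)}]$ is convex, vanishes at $0$, and has a
negative derivative there. It follows that $s^*>0$. Taking $c=\ell_1$ and letting
$s$ increase to $s^*$ in \eqref{eq:master} gives $G(\eta)\le\eta/s^*$. If
$s^*=\infty$, then $G=0$ and we are done.

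Otherwise, some $j\ne1$ satisfies $\E_\mu[e^{s^*(\ell_1-\ell_j)}]=1$. Then
$\nu^*=e^{s^*(\ell_1-\ell_j)}\mu$ is a product distribution different from $\mu$,
and
\[
k:=\KL(\nu^*\,\|\,\mu)=s^*\,\E_{\nu^*}[\ell_1-\ell_j]>0 .
\]
For small $\varepsilon>0$, let $X$ be binary with $P(X=1)=\varepsilon$. Take the
marginals $\nu^*_t$ given $X=1$, and $(\mu_t-\varepsilon\nu^*_t)/(1-\varepsilon)$
given $X=0$. The latter are within $O(\varepsilon)$ of $\mu_t$, so
$J=\varepsilon k+O(\varepsilon^2)$. Bounding $B$ with $\ell_j$ when $X=1$ and
with $\ell_1$ when $X=0$ shows that the narrowing is at least
$\varepsilon k/s^*$. Since $J$ is continuous in $\varepsilon$, it takes every
small value $\eta$. Hence $G(\eta)\ge\eta/s^*-O(\eta^2)$.

\emph{Several binding functions.} Let $c$ be the center of the smallest ball. It
is a convex combination $\sum_j\lambda_j\ell_j$ of the binding functions at
distance exactly $R$, since otherwise a small step towards their convex hull
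would reduce the radius. In particular, $c$ is additive with mean $B(\mu)$.

If $\ell_j$ is binding, then $c-\ell_j$ has mean zero and variance at most $R^2$,
so $\log\E_\mu[e^{s(c-\ell_j)}]\le s^2R^2/2+O(s^3)$. If it is not binding, then
$c-\ell_j$ has a negative mean, and this logarithm is negative for small $s$.
Taking $s=\sqrt{2\eta}/R$ in \eqref{eq:master} gives
$G(\eta)\le R\sqrt{2\eta}+O(\eta)$.

Conversely, for each binding $\ell_j$ write $\ell_j-c=\sum_tg_{j,t}(y_t)$ with
$\E_{\mu_t}[g_{j,t}]=0$. This decomposition is unique and orthogonal. Therefore
$\sum_j\lambda_jg_{j,t}=0$ for each $t$, and $\sum_t\E_{\mu_t}[g_{j,t}^2]=R^2$
whenever $\lambda_j>0$. For small $\varepsilon>0$, let $P(X=j)=\lambda_j$, with
conditional marginals $(1-\varepsilon g_{j,t})\mu_t$. These average to $\mu_t$,
and a Taylor expansion gives $J=\varepsilon^2R^2/2+O(\varepsilon^3)$. Bounding
$B$ with $\ell_j$ when $X=j$ shows that the narrowing is at least
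$\varepsilon R^2$. As before, we conclude that
$G(\eta)\ge R\sqrt{2\eta}-O(\eta)$.
\end{proof}

Two distinct additive functions have different expectations outside a hyperplane
of marginals. The linear rate therefore holds outside a finite union of
hyperplanes. The example used by \citet{deja2026} to show that the square root is
unavoidable lies on such a hyperplane. Note also that \eqref{eq:master} only uses
the form \eqref{eq:B}. The upper bounds on $G$ thus apply to the bounds of
\citet{tian2000} for combined data as well, by counting $O$ as one more outcome.

For the uplift bounds, all the constants are explicit. We write
$\logit S=\log(S/(1-S))$.

\begin{corollary}
\label{cor:logit}
Let $0<S_0,S_1<1$ and $J=I(Y_0;X)+I(Y_1;X)$. The uplift bounds on $\beta$ satisfy
\begin{align*}
\LB(X)-(S_0-S_1)_+&\le\frac J{|\logit S_0-\logit S_1|},\\
\min\{S_0,1-S_1\}-\UB(X)&\le\frac J{|\logit S_0+\logit S_1|}.
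\end{align*}
For every $(S_0,S_1)$, neither denominator can be increased. When a denominator
vanishes, the largest narrowing of the corresponding bound is
$\sqrt{S_0(1-S_0)J}+O(J)$.
\end{corollary}

\begin{proof}
For $-\LB$, the additive functions are $0$ and $y_1-y_0$. If $S_0>S_1$, only the
second is binding, and
\[
\E_\mu[e^{s(y_1-y_0)}]-1=(1-S_0)S_1(e^s-1)-S_0(1-S_1)(1-e^{-s}).
\]
For $s>0$, this is nonpositive exactly when $s\le\logit S_0-\logit S_1$. The case
$S_0<S_1$ is symmetric. If $S_0=S_1$, both functions are binding, and $R$ is half
their distance, namely $\frac12\sqrt{2S_0(1-S_0)}$. For $\UB$, the functions are
$y_0$ and $1-y_1$, and the same computation applies with $S_1$ replaced by
$1-S_1$.
\end{proof}

\section{Evaluation with published data}
\label{sec:data}

We illustrate the size of the improvement with the churn campaign of
\citet[Table~4]{verhelst2022}, treating the published estimates as population
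values. The Fréchet bounds in that table correspond to $S_0=4.49\%$ and
$S_1=4.60\%$. The features lower the upper bound on $\delta$ from $4.49\%$ to
$3.98\%$.

Table~\ref{tab:data} gives the information needed to lower this bound from
$u=4.49\%$ to $u'$. The baseline is the argument of \eqref{eq:deja} applied to a
single bound, which gives $J\ge(u-u')^2$. Theorem~\ref{thm:endpoint} raises the
requirement by a factor of more than $20$.

\begin{table}[h]
\centering
\caption{Lower bounds on the information $J$ (in nats) needed to bring the upper
bound on $\delta$ down to $u'$.}
\label{tab:data}
\begin{tabular}{lccc}
\toprule
& $u'=3.98\%$ & $u'=u/2$ & $u'=0$\\
\midrule
Baseline & $2.6\times10^{-5}$ & $5.0\times10^{-4}$ & $2.0\times10^{-3}$\\
Theorem~\ref{thm:endpoint} & $5.8\times10^{-4}$ & $1.17\times10^{-2}$ &
$6.2\times10^{-2}$\\
\bottomrule
\end{tabular}
\end{table}

In the same campaign, the features raise the lower bound on $\beta$ but leave its
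upper bound unchanged. This asymmetry is consistent with
Corollary~\ref{cor:logit}, whose two denominators are about $0.025$ and $6.09$.
Lowering the upper bound on $\beta$ by one percentage point would require
$J\ge0.06$ nats, about a sixth of $H(Y_0)+H(Y_1)$.

\section{Conclusion}
\label{sec:conclusion}

We have replaced the two limiting statements of \citet{verhelst2022} with an exact
description of the uplift bounds that can occur at each level of conditional
entropy. For any number of treatments, we have found the optimal constant
relating the span to the entropy, and the least information that can move a bound
by a given amount. The narrowing of the span is at most $2\sqrt{\sigma J}$ in all
cases. With finite outcomes, it is at most linear in $J$ unless several terms of
the bounds are tied.

These results have some limitations. They concern population quantities, and do
not account for the error made in estimating the bounds or the information.
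Theorem~\ref{thm:span} is optimal uniformly in $K$, but we have not determined
the best inequality for the span for a fixed $K$ and general outcomes. The best
constant in Theorem~\ref{thm:obs} is also unknown. These two questions, and an
analogue of Theorem~\ref{thm:rate} for continuous outcomes, are left for future
work.

\end{document}
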